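# On the Number of Demonstrations Needed in Concept-Based In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept-based in-context learning (CB-ICL) models label probabilities as a linear function of a fixed $K$-dimensional embedding, up to a residual. Its known risk bounds scale as $K/n$ with $n$ demonstrations, although prompts typically have $n\ll K$. This paper asks how much of the concept is already determined by the requirement that its outputs be probabilities. For sub-Gaussian embeddings and residuals of size at most $\rho$, we prove that the worst-case minimax error in learning the concept has order

$$
\min\left\{1,\ \frac Kn,\ \sqrt{\frac{\log(e+K/\sqrt n)}{n}}+\frac1{\log(e/\rho)}\right\}.
$$

Thus $O(\log K)$ demonstrations learn every complete task to any fixed accuracy, with no assumption of sparsity, low rank, margin or low noise. The proof rests on a sharp Sudakov-type inequality for all isotropic sub-Gaussian vectors, whose coordinates may be dependent and whose law need not be log-concave.

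## 1 Introduction

In-context learning (ICL) lets a large language model (LLM) perform a new task from a few demonstrations (Brown et al., 2020). Tang, Peng and Huang (2025) proposed CB-ICL as a model of this ability. A frozen LLM supplies an embedding $f(x,y)\in\mathbb R^K$, the label probabilities are written as $\alpha^{\mathrm T}f(x,y)$ plus a residual, and the concept $\alpha$ is estimated from the prompt by least squares.

When the residual vanishes, their Theorem 4.2 bounds the risk by $K/n$ times a similarity factor and a noise factor. It requires an invertible Gram matrix, and hence $n\ge K/M$ when there are $M$ labels. For shorter prompts, their Theorem 4.3 has an additional term, which can be of constant order. These results suggest that a larger embedding calls for a proportionally longer prompt.

In this paper, we ask **how many different concepts one embedding can support**. A concept must produce probabilities, and the analysis above does not use this restriction on $\alpha$. If the embedding is uniform on a discrete cube, the restriction confines $\alpha$ to an $\ell_1$ ball. A general embedding has no preferred coordinates and no such description. We show that the cube is nevertheless extremal, up to constants, among all sub-Gaussian embeddings. Our contributions are as follows:

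- We prove that the concepts supported by a sub-Gaussian embedding have metric entropy $O(\varepsilon^{-2}\log(e+K\varepsilon^2))$ at scale $\varepsilon$, for any number of labels.
- We derive the rate displayed in the abstract, with a matching lower bound for all $n$, $K$ and $\rho$. In particular, a residual of size $\rho$ can cost $1/\log(e/\rho)$ in a short prompt, although its direct contribution to the risk is $\rho^2$.
- We show that the CB-ICL extractor can need $\Omega(K)$ demonstrations on complete tasks. Constraining its outputs to be probabilities reduces this to a power of $\log K$.
- We extend the Carl–Pajor form of Sudakov's inequality to all isotropic sub-Gaussian vectors, with the optimal logarithm.

## 2 Related Works

### 2.1 Dimension Dependence in In-Context Learning

ICL has been interpreted as Bayesian inference (Xie et al., 2022) and as regression on the prompt (Garg et al., 2022). Zhang et al. (2026) adapt CB-ICL to sequential decisions. W. Tang et al. (2026) obtain estimation bounds governed by a small intrinsic dimension, assuming that all tasks lie in a common low-dimensional subspace. We make no such assumption.

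For $\rho=0$, our rate is that of convex aggregation (Tsybakov, 2003); see also Raskutti et al. (2011) for regression over $\ell_1$ balls. In those problems the $\ell_1$ constraint is given. Learning from a cover built with knowledge of the input distribution is classical (Benedek and Itai, 1991; Balcan and Blum, 2010). The new step here is the bound on the size of the cover.

### 2.2 Lower Bounds for Sub-Gaussian Processes

Carl and Pajor (1988) bounded Euclidean covering numbers by Rademacher averages; see also Ledoux and Talagrand (1991, Chapter 4). For isotropic log-concave vectors, Bizeul and Klartag (2025) proved a lower comparison with Gaussian averages. The closest result to ours is due to Brazitikos (2026, Theorems 6.1 and 7.1), who builds on Paouris and Pathak (2026). He obtains the Carl–Pajor estimate, and sharp covering numbers of polar centroid bodies, for log-concave vectors. Embeddings of texts are discrete and have dependent coordinates, so these results do not apply to them.

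Sub-Gaussian vectors are dominated by Gaussian vectors in convex order (van Handel, 2025), whereas we need a bound in the opposite direction. Reversing the comparison by duality costs Pisier's $K$-convexity factor, which is logarithmic in the dimension and enters the entropy squared. Bourgain and Lewko (2015) proved that sub-Gaussian orthonormal systems are Rademacher–Sidon but need not be Sidon. So a bounded linear combination need not have coefficients bounded in $\ell_1$. Klartag (2015) showed that every random vector with a density has a direction with at least Gaussian tails. For isotropic sub-Gaussian vectors, we bound the entropy of the directions whose tails are much lighter.

Our proof uses stochastic localization (Eldan, 2013), with two processes driven by one Brownian motion as in Klartag and Lehec (2025). Its entropy potential is in the spirit of correlation rounding (Barak et al., 2011). The observation that a little information barely moves the mean of a sub-Gaussian system also underlies the martingale approximation of Bourgain and Lewko.

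## 3 CB-ICL Model Formulation

**Prompts.** Let $K,M\ge2$ and $n\ge1$. A task assigns to each input $x$ a probability vector $p(x)=P_{Y|X}(\cdot|x)\in\mathbb R^M$. The demonstrations $(x_i,y_i)_{i\le n}$ and the query are independent draws from $P_XP_{Y|X}$. Unlike Tang, Peng and Huang, we therefore assume randomly sampled demonstration inputs.

**Embeddings and Concepts.** Let $f(x)\in\mathbb R^{K\times M}$ have columns $f(x,y)$, and put $\mathbf F_Q=\mathbb E f(X)f(X)^{\mathrm T}$. After deleting redundant coordinates, $\mathbf F_Q$ is invertible. Write $\|\beta\|_Q^2=\beta^{\mathrm T}\mathbf F_Q\beta$, and let $|\cdot|$ be the Euclidean norm. Every task has a unique decomposition

$$
p(x)=f(x)^{\mathrm T}\alpha+R(x),\qquad \mathbb E f(X)R(X)=0.
$$

The vector $\alpha$ is its *concept*, and the task is *complete* if $R\equiv0$. For $0\le\rho\le1$, let $\mathcal P_\rho$ be the set of all tasks with $\mathbb E|R(X)|^2\le\rho^2$.

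**Sub-Gaussian Embeddings.** A random vector $Z$ is *$\kappa$-sub-Gaussian* if $\mathbb Ee^{\langle v,Z\rangle}\le e^{\kappa^2|v|^2/2}$ for all $v$. Such a vector is centered. It is *isotropic* if $\mathbb EZZ^{\mathrm T}=I$, in which case $\kappa\ge1$. Let $\xi$ be uniform on $\{\pm1\}^M$ and independent of $X$. We call the embedding $\kappa$-sub-Gaussian if the isotropic vector

$$
Z=\mathbf F_Q^{-1/2}f(X)\xi \tag{1}
$$

is $\kappa$-sub-Gaussian. The usual design condition $\|\beta^{\mathrm T}f(X,y)\|_{\psi_2}\le\kappa_0\|\beta^{\mathrm T}f(X,y)\|_{L^2}$, for all $\beta$ and $y$, gives $\kappa\le C\kappa_0\sqrt M$ by the triangle inequality.

The *cube embedding* has $M=2$, $d=K-1$, $X$ uniform on $\{\pm1\}^d$, and

$$
f(x,1)=(x,1)/\sqrt2,\qquad f(x,2)=(-x,1)/\sqrt2. \tag{2}
$$

It satisfies the normalization of Tang, Peng and Huang, and has $\mathbf F_Q=I$ and $\kappa=\sqrt2$.

**Extractors and Risk.** An extractor is an estimate $\hat\alpha$ computed from the prompt. The original CB-ICL extractor is $\mathbf F_n^\dagger\bar f_n$, where

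$$
\mathbf F_n=\frac1n\sum_i f(x_i)f(x_i)^{\mathrm T},\qquad \bar f_n=\frac1n\sum_i f(x_i,y_i).
$$

By orthogonality, the mean-squared risk of any extractor is

$$
\mathbb E|f(X_Q)^{\mathrm T}\hat\alpha-p(X_Q)|^2=\mathbb E\|\hat\alpha-\alpha\|_Q^2+\mathbb E|R(X)|^2.
$$

We study the first term. Throughout, $c,C>0$ are absolute constants, and $1/\log(e/\rho)=0$ when $\rho=0$. We write $N(S,\varepsilon)$ for the least number of closed Euclidean balls of radius $\varepsilon$, centered in $S$, that cover $S$.

## 4 Theoretical Analyses of the Number of Demonstrations

### 4.1 The Size of the Concept Set

For an isotropic vector $Z\in\mathbb R^K$, define the set of light-tailed directions

$$
\mathcal B_\rho=\left\{v:\ |v|\le1,\ \ \mathbb P(|\langle v,Z\rangle|>2)\le\rho^2\right\}.
$$

**Lemma 4.1.** *With $Z$ as in (1), the concept of every task in $\mathcal P_\rho$ satisfies $\mathbf F_Q^{1/2}\alpha\in\mathcal B_\rho$.*

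*Proof.* We have $\|\alpha\|_Q^2\le\mathbb E|p(X)|^2\le1$. Also, $\langle\mathbf F_Q^{1/2}\alpha,Z\rangle=\xi^{\mathrm T}p(X)-\xi^{\mathrm T}R(X)$. The first term lies in $[-1,1]$, and the second has second moment at most $\rho^2$. Apply Chebyshev's inequality. ∎

For a finitely supported probability measure $\mu$ on $\mathbb R^K$, put

$$
\Lambda(\mu)=\mathbb E\log\sum_t\mu(t)e^{\langle t,Z\rangle}.
$$

Our main tool says that every large separated set carries a measure for which $\Lambda$ is large.

**Theorem 4.2.** *Let $Z\in\mathbb R^K$ be isotropic and $\kappa$-sub-Gaussian, and let $r>0$. Let $T$ be a nonempty finite subset of a ball of radius $2r$, with pairwise distances at least $r$. If $\Lambda(\mu)\le r^2/(2^{13}\kappa^2)$ for every probability measure $\mu$ on $T$, then*

$$
\log|T|\le1+11r^2\log(e+K/r^2).
$$

*Proof.* See Appendix A.1. ∎

**Theorem 4.3.** *Let $Z\in\mathbb R^K$ be isotropic and $\kappa$-sub-Gaussian.*

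*(a) If $0<\varepsilon\le1$ and $\varepsilon^2\ge2^{35}\kappa^6/\log(e/\rho)$, then*

$$
\log N(\mathcal B_\rho,\varepsilon)\le\frac{C\kappa^4}{\varepsilon^2}\log(e+K\varepsilon^2).
$$

*(b) Let $S$ be a bounded set with at least two points, and put $J=\kappa^2\,\mathbb E\sup_{v\in S}\langle v,Z\rangle$. For every $\varepsilon>0$,*

$$
\log N(S,\varepsilon)\le\frac{CJ^2}{\varepsilon^2}\log\left(e+\frac{K\varepsilon^2}{J^2}\right).
$$

*Proof.* See Appendix A.2. ∎

Both bounds are sharp for bounded $\kappa$. If $Z$ is uniform on $\{\pm1\}^K$, the unit $\ell_1$ ball lies in $\mathcal B_0$ and has $J=1$. Its entropy has order $\varepsilon^{-2}\log(e+K\varepsilon^2)$ for $K^{-1/2}\le\varepsilon\le1/2$ (Schütt, 1984).

### 4.2 Complete and Incomplete Models

Define

$$
\Phi(n,K,\rho)=\min\left\{1,\ \frac Kn,\ \sqrt{\frac{\log(e+K/\sqrt n)}n}+\frac1{\log(e/\rho)}\right\}.
$$

**Theorem 4.4.** *For every $\kappa$-sub-Gaussian embedding and all $n,\rho$, there is an extractor, depending on $f$, $P_X$ and $\rho$, such that*

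$$
\sup_{p\in\mathcal P_\rho}\mathbb E\|\hat\alpha-\alpha\|_Q^2\le C\kappa^6\,\Phi(n,K,\rho).
$$

*Proof.* See Appendix A.3. ∎

The third term of $\Phi$ is attained as follows. Before seeing any label, use Theorem 4.3(a) to choose a finite dictionary $\mathcal D$ that approximates every possible concept. Given the prompt, return

$$
\hat\alpha\in\arg\max_{\beta\in\mathcal D}\ \left\{2\beta^{\mathrm T}\bar f_n-\|\beta\|_Q^2\right\}. \tag{3}
$$

**Theorem 4.5.** *For the cube embedding and all $n,K,\rho$, every extractor satisfies*

$$
\sup_{p\in\mathcal P_\rho}\mathbb E\|\hat\alpha-\alpha\|_Q^2\ge c\,\Phi(n,K,\rho).
$$

*This remains true if the demonstration inputs are chosen arbitrarily in advance. The same lower bound holds for the mean-squared risk of every predictor, linear or not.*

*Proof.* See Appendix A.4. ∎

For bounded $\kappa$, the two theorems have the following consequences:

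- Every complete task is learned to squared error $\eta$ from $O(\eta^{-2}\log K)$ demonstrations. The input and label need not be strongly correlated.
- For complete tasks, the rate $K/n$ is optimal only when $n$ is at least of order $K^2$.
- For small $\eta$, the logarithmic prompt length persists when $\rho\le e^{-C/\eta}$. When $\rho\ge e^{-c/\eta}$, the cube embedding requires $\Omega(K/\eta)$ demonstrations. Reducing an already small residual can thus shorten the required prompt from linear to logarithmic in $K$.

### 4.3 Least Squares with Probability Constraints

The dictionary in (3) depends on $P_X$. For complete tasks this knowledge can be dispensed with, at the price of a higher power of the logarithm. Let $\mathcal V$ be the convex set of those $\beta$ for which $f(x)^{\mathrm T}\beta$ is a probability vector for every $x$. Define

$$
\hat\alpha^+\in\arg\min_{\beta\in\mathcal V}\ \left\{\beta^{\mathrm T}\mathbf F_n\beta-2\beta^{\mathrm T}\bar f_n\right\}.
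$$

The original extractor minimizes the same objective over $\mathbb R^K$.

**Theorem 4.6.** *For every $\kappa$-sub-Gaussian embedding and every complete task,*

$$
\mathbb E\|\hat\alpha^+-\alpha\|_Q^2\le\frac{C\kappa^3\log^{3/2}K}{\sqrt n}.
$$

*Proof.* See Appendix A.5. ∎

Neither the constraint nor the tail assumption can simply be dropped.

**Proposition 4.7.** *Let $d=K-1$.*

*(a) For the cube embedding, there is a complete task with deterministic labels on which $\mathbb E\|\mathbf F_n^\dagger\bar f_n-\alpha\|_Q^2\ge\frac12(1-n/d)$.*

*(b) Let $d$ be a power of two, and use (2) with $X$ uniform on the rows of a $d\times d$ Hadamard matrix. Then every extractor has $\mathbb E\|\hat\alpha-\alpha\|_Q^2\ge\frac12(1-n/d)$ on some complete task.*

*Proof.* See Appendix B. ∎

## 5 Conclusion

The requirement that a linear model output probabilities leaves a sub-Gaussian embedding with no more concepts, in order of entropy, than an $\ell_1$ ball. This gives CB-ICL a few-shot guarantee when $n\ll K$ and determines how the guarantee degrades with incompleteness. The rate is sharp in $n$, $K$ and $\rho$. The constants and the power of $\kappa$ are not optimized, and they are too large to give numerical guarantees for five-shot prompts. We make no claim that the dictionary or the set $\mathcal V$ can be computed efficiently.

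## A Proofs of Theorems

We write $H$ for Shannon entropy, $D(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. Recall the Gibbs inequality

$$
\mathbb E_\nu\, h\le D(\nu\|\mu)+\log\mathbb E_\mu e^h. \tag{4}
$$

If $V$ is $\kappa$-sub-Gaussian and $O$ is any random element, then

$$
\mathbb E\big|\mathbb E[V|O]\big|^2\le2\kappa^2I(V;O). \tag{5}
$$

To see this, apply (4) to the conditional and unconditional laws of $V$, with $h(v)=\langle\mathbb E[V|O],v\rangle/\kappa^2$, and average over $O$.

### A.1 Proof of Theorem 4.2

The proof has four steps. We choose a measure $\mu$ on $T$ whose covariance is stable under conditioning. We then reveal $Z$ gradually along the eigenvectors of that covariance. Next, we use the same noise to move the mean of $\mu$ toward $Z$, which bounds $\Lambda(\mu)$ from below. Finally, we count the points of $T$.

Define $\psi(a)=a\log(e/a)$ for $0\le a\le1$, with $\psi(0)=0$, and $\psi(a)=1$ for $a\ge1$. This function is continuous, concave and nondecreasing, and it is $C^1$ on $(0,\infty)$. Put $\Psi(B)=\operatorname{tr}\psi(B)$ for $B\succeq0$. Among probability measures on $T$, choose

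$$
\mu\in\arg\max_\nu\ \{H(\nu)-\Psi(\operatorname{Cov}\nu)\}. \tag{6}
$$

Let $A=\operatorname{Cov}\mu$ have rank $\tau$, positive eigenvalues $a_1\ge\dots\ge a_\tau$, and corresponding orthonormal eigenvectors $v_1,\dots,v_\tau$. Set

$$
w_i=\min(a_i,1),\qquad\omega=\sum_{i=1}^\tau w_i.
$$

**Lemma A.1.** *Let $\nu$ be a random probability measure on $T$ with $\mathbb E\nu=\mu$, and let $B=\operatorname{Cov}\nu$. For every $\gamma>0$,*

$$
\sum_{i=1}^\tau w_i^2\,\mathbb E\langle v_i,(B+\gamma w_iI)^{-1}v_i\rangle\le2\omega+\frac7\gamma\,\mathbb ED(\nu\|\mu).
$$

*Proof.* For $a>0$ and $b\ge0$, put

$$
\Delta(b,a)=\psi(a)+\psi'(a)(b-a)-\psi(b)\ge0.
$$

With $w=\min(a,1)$, we claim that

$$
\frac{w^2}{b+\gamma w}\le2w+\frac7\gamma\Delta(b,a). \tag{7}
$$

If $b\ge w/2$, the left side is at most $2w$. If $b<w/2$, it is at most $w/\gamma$. In this case, since the tangent lines of $\psi$ at $a$ and $w$ coincide,

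$$
\Delta(b,a)=w-b+b\log(b/w)\ge\tfrac12(1-\log2)w\ge w/7.
$$

This proves (7).

Almost surely $\nu\ll\mu$, so the range of $B$ lies in the range of $A$. Let $v'_1,\dots,v'_\tau$ be an orthonormal eigenbasis of $B$ on the range of $A$, with eigenvalues $b_j$. The matrix $q_{ij}=\langle v_i,v'_j\rangle^2$ is doubly stochastic. As in the usual proof of Klein's inequality,

$$
\sum_{i,j}q_{ij}\Delta(b_j,a_i)=\Psi(A)-\Psi(B)+\sum_i\psi'(a_i)\big(\langle v_i,Bv_i\rangle-a_i\big).
$$

The last sum has nonpositive expectation, because $\mathbb EB\preceq A$ and $\psi'\ge0$. By (6), $\Psi(A)-\Psi(B)\le H(\mu)-H(\nu)$. Hence

$$
\mathbb E\sum_{i,j}q_{ij}\Delta(b_j,a_i)\le H(\mu)-\mathbb EH(\nu)=\mathbb ED(\nu\|\mu).
$$

Now apply (7) to $(b_j,a_i)$, multiply by $q_{ij}$, sum, and take expectations. ∎

For $s\in(i-1,i]$, write $v(s)=v_i$ and $w(s)=w_i$. Integrals without limits are over $[0,\tau]$.

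**Lemma A.2.** *On an extension of the probability space of $Z$, there are a filtration $(\mathcal F_s)$, a real $(\mathcal F_s)$-Brownian motion $W$, and a predictable process $g_s\in\mathbb R^K$ such that*

$$
\mathbb E\Big\langle Z,\int h_s\,dW_s\Big\rangle=\int\mathbb E\langle g_s,h_s\rangle\,ds \tag{8}
$$

*for every bounded predictable $h$, and*

$$
\int w(s)\,\mathbb E\langle g_s,v(s)\rangle\,ds\ge\frac{3\omega}{8\kappa},\qquad\int w(s)\,\mathbb E|g_s|^2\,ds\le\frac\omega4. \tag{9}
$$

*Proof.* Let $\theta=1/(2\kappa)$, and let $W^0$ be a Brownian motion independent of $Z$. Let $(\mathcal F_s)$ be the filtration generated by

$$
O_s=\theta\int_0^s\langle v(u),Z\rangle\,du+W^0_s.
$$

Put $z_s=\mathbb E[Z|\mathcal F_s]$ and $\Sigma_s=\operatorname{Cov}(Z|\mathcal F_s)$, taking the continuous versions given by Bayes' formula. Define

$$
g_s=\theta\Sigma_sv(s),\qquad W_s=O_s-\theta\int_0^s\langle v(u),z_u\rangle\,du.
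$$

The innovation process $W$ is a continuous $(\mathcal F_s)$-martingale with quadratic variation $s$, so it is a Brownian motion (Liptser and Shiryaev, 2001, Chapter 7). We have

$$
dW_s=dW_s^0+\theta\langle v(s),Z-z_s\rangle\,ds.
$$

The integral $\int h\,dW^0$ has mean zero given $Z$. Conditioning on $\mathcal F_s$ gives $\mathbb E[\langle Z,h_s\rangle\langle v(s),Z-z_s\rangle]=\mathbb E\langle h_s,\Sigma_sv(s)\rangle$. This proves (8).

Given $Z$, the law of $O_{[0,s]}$ has relative entropy $\frac{\theta^2}2\int_0^s\langle v(u),Z\rangle^2du$ with respect to Wiener measure. By isotropy, $I(Z;O_{[0,s]})\le\theta^2s/2$. Then (5) gives $\mathbb E|z_s|^2\le s/4$.

Fix an integer $k\le\tau$. Apply (8) with $h_s=g_s\mathbf 1\{s\le k,\ |g_s|\le b\}$. On the left side, $Z$ may be replaced by $z_k$. Cauchy–Schwarz and the Itô isometry, followed by $b\to\infty$, give

$$
\int_0^k\mathbb E|g_s|^2ds\le\mathbb E|z_k|^2\le k/4.
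$$

Since $z$ is a martingale, we also have

$$
\int_0^k\mathbb E\langle v(s),z_s\rangle^2ds\le\sum_{i\le k}\mathbb E\langle v_i,z_k\rangle^2\le k/4.
$$

The weights $w_i$ are nonincreasing. Summation by parts therefore yields

$$
\int w(s)\,\mathbb E|g_s|^2ds\le\frac\omega4,\qquad\int w(s)\,\mathbb E\langle v(s),z_s\rangle^2ds\le\frac\omega4.
$$

Finally, $\mathbb E\langle g_s,v(s)\rangle=\theta\big(1-\mathbb E\langle v(s),z_s\rangle^2\big)$, and (9) follows. ∎

**Lemma A.3.** *The measure in (6) satisfies $\Lambda(\mu)\ge\omega/(128\kappa^2)$.*

*Proof.* If $\tau=0$, both sides vanish. Otherwise set

$$
\lambda=\frac1{16\kappa},\qquad\gamma=\frac1{32\kappa^2},
$$

so that $7/\gamma\le1/\lambda^2$. With $W$ from Lemma A.2, define probability measures $\nu_s$ on the support of $\mu$ by

$$
\nu_0=\mu,\qquad d\nu_s(t)=\lambda\,\nu_s(t)\langle t-m_s,u_s\rangle\,dW_s.
$$

Here $m_s$ and $B_s$ are the mean and covariance of $\nu_s$, and

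$$
u_s=w(s)\big(B_s+\gamma w(s)I\big)^{-1}v(s).
$$

The coefficients are Lipschitz on the simplex, and $|u_s|\le1/\gamma$. The total mass is preserved, and each $\nu_s(t)/\mu(t)$ is a stochastic exponential with bounded integrand. So there is a strong solution with positive weights on $[0,\tau]$, and it is a martingale.

The definition of $u_s$ gives

$$
B_su_s=w(s)\big(v(s)-\gamma u_s\big). \tag{10}
$$

By Itô's formula, $dm_s=\lambda B_su_s\,dW_s$, and

$$
\mathcal I:=\mathbb ED(\nu_\tau\|\mu)=\frac{\lambda^2}2\int\mathbb E\langle u_s,B_su_s\rangle\,ds.
$$

Put $U=\int w(s)\,\mathbb E|u_s|^2ds$. Taking the inner product of (10) with $u_s$ and integrating gives

$$
\frac{2\mathcal I}{\lambda^2}+\gamma U=\int w(s)^2\,\mathbb E\big\langle v(s),(B_s+\gamma w(s)I)^{-1}v(s)\big\rangle\,ds.
$$

For $b>0$, the function

$$
B\longmapsto\langle v,(B+bI)^{-1}v\rangle=\max_u\,\{2\langle u,v\rangle-\langle u,(B+bI)u\rangle\}
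$$

is convex and nonincreasing. Also, $\mathbb E[B_\tau|\mathcal F_s]\preceq B_s$. Replacing $B_s$ by $B_\tau$ can therefore only increase the last integral. Lemma A.1, applied to $\nu_\tau$, gives

$$
\frac{2\mathcal I}{\lambda^2}+\gamma U\le2\omega+\frac{7\mathcal I}\gamma\le2\omega+\frac{\mathcal I}{\lambda^2}.
$$

Since $\mathcal I\le H(\mu)<\infty$, we obtain

$$
\mathcal I\le2\lambda^2\omega=\frac\omega{128\kappa^2},\qquad U\le\frac{2\omega}\gamma.
$$

Now use $\mathbb EZ=0$, equations (8)–(10), and Cauchy–Schwarz:

$$
\begin{aligned}
\mathbb E\langle Z,m_\tau\rangle&=\lambda\int w(s)\,\mathbb E\langle g_s,v(s)-\gamma u_s\rangle\,ds\\
&\ge\lambda\left(\frac{3\omega}{8\kappa}-\gamma\sqrt{\frac{\omega U}4}\right)
\ge\lambda\omega\left(\frac3{8\kappa}-\sqrt{\frac\gamma2}\right)=\frac\omega{64\kappa^2}.
\end{aligned}
$$

By (4), applied pointwise,

$$
\log\sum_t\mu(t)e^{\langle t,Z\rangle}\ge\langle Z,m_\tau\rangle-D(\nu_\tau\|\mu).
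$$

Taking expectations proves the lemma. ∎

**Lemma A.4.** *If $\omega\le r^2/64$, then $\log|T|\le1+11r^2\log(e+K/r^2)$.*

*Proof.* Let $m$ be the mean of $\mu$. Let $E$ be the span of the $v_i$ with $a_i\ge1$, and let $P$ be the orthogonal projection onto $E^\perp$. Then $\dim E\le\omega$ and $\mathbb E_\mu|P(t-m)|^2\le\omega$. By Markov's inequality, the set

$$
T'=\{t\in T:|P(t-m)|\le r/4\}
$$

has $\mu(T')\ge3/4$. The projections of its points onto $E$ are $r/2$-separated and lie in a ball of radius $2r$. Comparing volumes gives $|T'|\le9^\omega$. Splitting the entropy according to membership in $T'$, we get

$$
H(\mu)\le\log2+\omega\log9+\tfrac14\log|T|.
$$

The uniform measure on $T$ has covariance of trace at most $4r^2$. By (6), the inequality $\Psi\ge0$, and the concavity and monotonicity of $\psi$,

$$
H(\mu)\ge\log|T|-K\psi(4r^2/K)\ge\log|T|-8r^2\log(e+K/r^2).
$$

Combining the two bounds proves the lemma. ∎

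Under the hypothesis of Theorem 4.2, Lemma A.3 gives $\omega\le r^2/64$. Lemma A.4 then completes the proof. ∎

### A.2 Proof of Theorem 4.3

We first apply Theorem 4.2 at every dyadic scale.

**Lemma A.5.** *Let $S$ be nonempty and bounded, and let $\varepsilon,\Gamma>0$ with $\Gamma\ge\operatorname{diam}S$. Suppose that for every $\delta\in[\varepsilon,\operatorname{diam}S)$ and $v_0\in S$, with $\sigma=\Gamma/\delta^2$, every finitely supported probability measure $\mu$ on*

$$
\{\sigma(v-v_0):v\in S,\ |v-v_0|\le2\delta\}
$$

*satisfies $\Lambda(\mu)\le\sigma\Gamma/(2^{13}\kappa^2)$. Then*

$$
\log N(S,\varepsilon)\le C(\Gamma/\varepsilon)^2\log(e+K\varepsilon^2/\Gamma^2).
$$

*Proof.* Take a maximal $\delta$-separated subset of $\{v\in S:|v-v_0|\le2\delta\}$. After translation and dilation by $\sigma$, it satisfies the hypotheses of Theorem 4.2 with $r=\Gamma/\delta\ge1$, since $r^2=\sigma\Gamma$. Hence

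$$
\log N(S,\delta)\le\log N(S,2\delta)+12(\Gamma/\delta)^2\log(e+K\delta^2/\Gamma^2).
$$

Iterate over $\delta=2^j\varepsilon$ until $\delta\ge\operatorname{diam}S$, where one ball suffices. This gives

$$
\log N(S,\varepsilon)\le12(\Gamma/\varepsilon)^2\sum_{j\ge0}4^{-j}\left[\log(e+K\varepsilon^2/\Gamma^2)+j\log4\right],
$$

and the lemma follows. ∎

**Part (a).** Take $S=\mathcal B_\rho$ and $\Gamma=2^{16}\kappa^2$. Let $\varepsilon\le\delta<2$, so that $\sigma\ge1$. For $v,v_0\in\mathcal B_\rho$ with $|v-v_0|\le2\delta$, put $V=\langle v-v_0,Z\rangle$. Then $\mathbb P(V>4)\le2\rho^2$, and Cauchy–Schwarz gives

$$
\mathbb Ee^{\sigma V}\le e^{4\sigma}+\sqrt2\,\rho\,\big(\mathbb Ee^{2\sigma V}\big)^{1/2}\le e^{4\sigma}+\sqrt2\,\rho\,e^{4\kappa^2\sigma^2\delta^2}.
$$

If $\rho>0$, the assumption on $\varepsilon$ gives

$$
4\kappa^2\sigma^2\delta^2=2^{34}\kappa^6/\delta^2\le\tfrac12\log(e/\rho)\le\log(1/\rho).
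$$

In all cases, then, $\mathbb Ee^{\sigma V}\le e^{4\sigma}+2\le e^{8\sigma}$. By Jensen's inequality, every measure in Lemma A.5 has $\Lambda(\mu)\le8\sigma=\sigma\Gamma/(2^{13}\kappa^2)$. The lemma gives (a).

**Part (b).** Integrating the sub-Gaussian tail bound gives $\mathbb E\langle u,Z\rangle^4\le16\kappa^4|u|^4$. By Hölder's inequality and isotropy, $\mathbb E|\langle u,Z\rangle|\ge|u|/(4\kappa^2)$. For $v,v'\in S$, it follows that

$$
J/\kappa^2\ge\mathbb E\max\{\langle v,Z\rangle,\langle v',Z\rangle\}=\tfrac12\mathbb E|\langle v-v',Z\rangle|\ge|v-v'|/(8\kappa^2).
$$

Thus $\Gamma=2^{13}J$ exceeds $\operatorname{diam}S$. Every measure in Lemma A.5 has

$$
\Lambda(\mu)\le\sigma\,\mathbb E\sup_{v\in S}\langle v-v_0,Z\rangle=\sigma\Gamma/(2^{13}\kappa^2).
$$

The lemma gives (b). ∎

### A.3 Proof of Theorem 4.4

Replacing $f$ by $\mathbf F_Q^{-1/2}f$, we may assume $\mathbf F_Q=I$. The extractor $0$ has error at most $1$. Since $\mathbb Ef(X,Y)=\mathbb Ef(X)p(X)=\alpha$, the extractor $\bar f_n$ is unbiased, and

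$$
\mathbb E|\bar f_n-\alpha|^2\le\frac1n\mathbb E\sum_y|f(X,y)|^2=\frac Kn.
$$

It remains to attain the third term of $\Phi$.

**Lemma A.6.** *If a finite set $\mathcal D$ contains a point within distance $\varepsilon$ of $\alpha$, then the extractor (3) satisfies*

$$
\mathbb E|\hat\alpha-\alpha|^2\le18\varepsilon^2+32\kappa^2(1+\log|\mathcal D|)/n.
$$

*Proof.* For $V=v^{\mathrm T}f(X,Y)$, we have

$$
\mathbb E\cosh V\le\mathbb E\prod_y\cosh\big(v^{\mathrm T}f(X,y)\big)=\mathbb Ee^{\langle v,Z\rangle}\le e^{\kappa^2|v|^2/2}.
$$

Consequently, $\mathbb Ee^{V-\mathbb EV}\le\mathbb Ee^V\,\mathbb Ee^{-V}\le(\mathbb E\cosh V)^2\le e^{\kappa^2|v|^2}$. By independence, $\zeta=\bar f_n-\alpha$ satisfies $\mathbb Ee^{\langle v,\zeta\rangle}\le e^{\kappa^2|v|^2/n}$.

Fix $\beta_0\in\mathcal D$ with $|\beta_0-\alpha|\le\varepsilon$. Let $\Xi$ be the maximum of $0$ and the numbers $\langle\zeta,\beta-\beta_0\rangle/|\beta-\beta_0|$ for $\beta\in\mathcal D\setminus\{\beta_0\}$. A union bound gives $\mathbb P(\Xi>u)\le|\mathcal D|e^{-nu^2/(4\kappa^2)}$, and hence

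$$
\mathbb E\,\Xi^2\le4\kappa^2(1+\log|\mathcal D|)/n.
$$

The extractor (3) is a point of $\mathcal D$ nearest to $\bar f_n$. Therefore

$$
|\hat\alpha-\beta_0|^2\le2\langle\bar f_n-\beta_0,\hat\alpha-\beta_0\rangle\le2(\varepsilon+\Xi)|\hat\alpha-\beta_0|.
$$

So $|\hat\alpha-\alpha|\le3\varepsilon+2\Xi$, which proves the lemma. ∎

Put $L=\log(e+K/\sqrt n)$ and

$$
\varepsilon^2=\sqrt{L/n}+2^{35}\kappa^6/\log(e/\rho).
$$

If $\varepsilon>1$, the extractor $0$ already has error at most $\varepsilon^2$. Otherwise, let $\mathcal D$ be the cover of $\mathcal B_\rho$ from Theorem 4.3(a). The function $u\mapsto u^{-1}\log(e+Ku)$ is decreasing, so

$$
\log|\mathcal D|\le C\kappa^4\sqrt{n/L}\,\log\big(e+K\sqrt{L/n}\big)\le2C\kappa^4\sqrt{nL}.
$$

Lemmas 4.1 and A.6 bound the error by $C\kappa^6\big(\sqrt{L/n}+1/\log(e/\rho)\big)$. Choosing, among the three extractors, the one with the smallest bound proves the theorem. ∎

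### A.4 Proof of Theorem 4.5

Write a task on the cube as $p(x)=\frac12(1+h(x),1-h(x))$, where $|h|\le1$. With $b=\mathbb E[Xh(X)]$, we have

$$
\alpha=(b,1)/\sqrt2,\qquad\mathbb E|R(X)|^2=\tfrac12\mathbb E\big(h(X)-\langle b,X\rangle\big)^2. \tag{11}
$$

**Lemma A.7.** *Let $1\le k\le d$ be an integer, let $q=\lfloor d/k\rfloor$, and let $\delta>0$ satisfy*

$$
\delta^2\le\frac{k\log(eq)}{16n},\qquad\delta^2\le\max\left\{\frac1k,\ \frac1{8\log(e/\rho)}\right\}.
$$

*There is a prior on $\mathcal P_\rho$ under which every extractor has average error at least $\delta^2/16$, for every fixed $x_1,\dots,x_n$.*

*Proof.* Take $k$ disjoint blocks of $q$ coordinates. Independently in each block, choose a uniform coordinate and give it the value $\pm1/\sqrt k$ with a uniform sign. Set all other coordinates to zero, and call the resulting unit vector $V$. Let $S(x)=\delta\langle V,x\rangle$, and let $h$ be $S$ clipped to $[-1,1]$. By symmetry, $b=c_0\delta V$ for a number $c_0$ that does not depend on $V$.

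We first check that these tasks lie in $\mathcal P_\rho$ and that $c_0\ge1/2$. If $\delta^2\le1/k$, no clipping occurs, so $R\equiv0$ and $c_0=1$. Otherwise $\delta^2\le1/(8\log(e/\rho))$. For fixed $V$, Hoeffding's inequality then gives

$$
\|h-S\|_{L^2}^2\le\int_0^\infty4u\,e^{-(1+u)^2/(2\delta^2)}du\le4\delta^2e^{-1/(2\delta^2)}\le4\delta^2(\rho/e)^4.
$$

Since $\langle b,\cdot\rangle$ is the best linear approximation to $h$, equation (11) gives $\mathbb E|R|^2\le\rho^2$. Bessel's inequality gives $|b-\delta V|\le2\delta e^{-2}$, so $c_0\ge1/2$.

Next, compare the law of the labels with that of fair coins, and bound relative entropy by the $\chi^2$ divergence. This gives

$$
I(V;y^n)\le\sum_i\mathbb E\,h(x_i)^2\le\sum_i\mathbb E\,S(x_i)^2=n\delta^2.
$$

We also need that $V$ is sub-Gaussian. Let $a^{(j)}$ be the part of a vector $a$ in block $j$, and put $u=|a^{(j)}|/\sqrt k$. That block contributes to $\mathbb Ee^{\langle a,V\rangle}$ the factor

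$$
\frac1q\sum_{i=1}^q\cosh\frac{a_i^{(j)}}{\sqrt k}\le1+\frac{\cosh u-1}q\le\exp\left(\frac{2u^2}{\log(eq)}\right).
$$

The first inequality follows from the power series of $\cosh$. For the second, if $u\ge\frac12\log(eq)$, use $\cosh u\le e^u$. If $u<\frac12\log(eq)$, use $\cosh u-1\le u^2e^u/2$ and $\log(eq)\le2\sqrt q$.

Thus $V$ is sub-Gaussian with squared constant $4/(k\log(eq))$. By (5),

$$
\mathbb E\big|\mathbb E[V|y^n]\big|^2\le\frac{8n\delta^2}{k\log(eq)}\le\frac12.
$$

Every estimate of $V$ therefore has mean-squared error at least $1/2$. By (11), every estimate of $\alpha$ has error at least $c_0^2\delta^2/4\ge\delta^2/16$. ∎

We apply the lemma twice. For $\rho>0$, the choice $k=d$ gives the lower bound

$$
c\min\{K/n,\ 1/\log(e/\rho)\}. \tag{12}
$$

Next, let $L=\log(e+K/\sqrt n)$, and take

$$
k=\min\big\{d,\lceil\sqrt{n/L}\,\rceil\big\},\qquad\delta^2=\min\left\{\frac1k,\ \frac{k\log(eq)}{16n}\right\}.
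$$

We always have $1/k\ge\frac12\min\{1,\sqrt{L/n}\}$. If $k=d$, the second entry in $\delta^2$ is at least $K/(32n)$. If $k<d$, then $\sqrt{n/L}\le k\le2\sqrt n$ and $q\ge K/(8\sqrt n)$. In that case $L\le\log(e+8q)\le3\log(eq)$, and the second entry is at least $\sqrt{L/n}/48$. We obtain the lower bound

$$
c\min\big\{1,\ K/n,\ \sqrt{L/n}\big\}. \tag{13}
$$

The sum of the minima in (12) and (13) is at least $\Phi(n,K,\rho)$. The priors do not depend on the demonstration inputs, so the bound holds for both fixed and random inputs.

Finally, project an arbitrary predictor in $L^2(P_X)$ onto the functions $f(\cdot)^{\mathrm T}\beta$. This yields an extractor whose error is at most the risk of the predictor. ∎

### A.5 Proof of Theorem 4.6

The definition of $\hat\alpha^+$ is equivariant under linear changes of coordinates, so assume $\mathbf F_Q=I$. By Lemma 4.1, $\alpha\in\mathcal V\subseteq\mathcal B_0$. Let $\mathbf 1_y$ be the $y$th coordinate vector of $\mathbb R^M$, and put

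$$
\ell_\beta(x,y)=|f(x)^{\mathrm T}\beta-\mathbf 1_y|^2,\qquad G_\beta=\mathbb E\ell_\beta(X,Y)-\frac1n\sum_i\ell_\beta(x_i,y_i).
$$

The extractor $\hat\alpha^+$ minimizes the empirical mean of $\ell_\beta$ over $\mathcal V$, and $\mathbb E\ell_\beta-\mathbb E\ell_\alpha=|\beta-\alpha|^2$. Hence

$$
|\hat\alpha^+-\alpha|^2\le\sup_{\beta\in\mathcal V}(G_\beta-G_\alpha).
$$

For $\beta,\beta'\in\mathcal V$, we have $|\ell_\beta-\ell_{\beta'}|\le2\sqrt2\,|f(x)^{\mathrm T}(\beta-\beta')|$. Jensen's inequality over $\xi$ gives $\mathbb E|f(X)^{\mathrm T}v|^{2j}\le\mathbb E\langle v,Z\rangle^{2j}$ for every integer $j\ge1$. By centering and independence, it follows that

$$
\|G_\beta-G_{\beta'}\|_{\psi_2}\le C\kappa|\beta-\beta'|/\sqrt n.
$$

Dudley's entropy bound for processes with sub-Gaussian increments (Ledoux and Talagrand, 1991, Chapter 11) now gives

$$
\mathbb E|\hat\alpha^+-\alpha|^2\le\frac{C\kappa}{\sqrt n}\int_0^1\sqrt{\log N(\mathcal B_0,\varepsilon)}\,d\varepsilon.
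$$

On $(0,K^{-1/2}]$, the volume bound $N\le(3/\varepsilon)^K$ contributes at most $C\sqrt{\log K}$ to the integral. On $[K^{-1/2},1]$, Theorem 4.3(a) contributes at most $C\kappa^2\log^{3/2}K$. ∎

## B Proof of Proposition 4.7

**Part (a).** Consider the $d$ complete tasks for which $h(x)$ is one coordinate of $x$. By (11), their vectors $b$ are the coordinate vectors of $\mathbb R^d$. The vector $\mathbf F_n^\dagger\bar f_n$ lies in the range of $\mathbf F_n$, so its first $d$ coordinates form a vector in the span of $x_1,\dots,x_n$. The squared distances of the $d$ coordinate vectors from this span sum to at least $d-n$. The error averaged over the $d$ tasks is therefore at least $\frac12(1-n/d)$.

**Part (b).** The rows of a Hadamard matrix form an orthogonal basis. Hence $\mathbf F_Q=I$ and every function $h$ on the rows is linear, so every task is complete. Give the rows independent uniform labels. The query is absent from the prompt with probability at least $1-n/d$. On that event, every prediction has conditional mean-squared error at least $1/2$. Averaging over the labelings proves the claim. ∎
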